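# Selective Mixup Must Overfit to Optimize Non-Decomposable Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract**

Classifiers for imbalanced data are often judged by non-decomposable metrics such as worst-case recall. SelMix pursues such a metric by choosing how often each ordered pair of classes is mixed in feature space. We ask whether any choice reaches the Bayes-optimal value, and find that the answer depends on whether the model overfits. With three or more classes and a generic data distribution, every near-minimizer of the population mixup loss stays a fixed distance below the optimal worst-case, H-mean, G-mean and mean recall, whatever the pair distribution. An interpolating model can be optimal. For every positive cost matrix, one linear system gives a pair distribution under which gradient descent returns exactly the corresponding cost-sensitive plug-in rule. When the mixing weight ranges over $[0,1]$, this yields Bayes consistency for every continuous monotone metric on every tie-free distribution. For recall metrics the construction allows the lower limit of the weight to be as large as $1/3$, and no larger. Class resampling behaves in the opposite way in both regimes.

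## 1. Introduction

A network with high accuracy can still fail on its rarest classes. Long-tailed problems are therefore evaluated with worst-case recall, the harmonic or geometric mean of the recalls, or recall under coverage constraints. These are functions of the whole confusion matrix, known as **Non-Decomposable Metrics (NDM)**. SelMix (Ramasubramanian et al., 2023) targets an NDM through the sampler alone. It keeps the cross-entropy loss, mixes the features of two examples, and uses validation feedback to choose the distribution of their classes.

Earlier methods for NDM reduce the problem to cost-sensitive learning and are Bayes consistent (Narasimhan et al., 2015; 2022). The guarantees for SelMix are weaker. The original analysis compares sampling policies through a linearized gain. The later convergence theorem assumes that the metric is concave in the weights and that the mixup direction aligns with its gradient (Ramasubramanian et al., 2024). Neither shows that a good pair distribution exists.

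One possible explanation of selective mixup is that it resamples the classes (Teney et al., 2024). Resampling is optimal for recall metrics at the population level, but loses its effect once the model separates the training data (Soudry et al., 2018; Byrd & Lipton, 2019; Zhai et al., 2023). The usual remedies change the loss (Narasimhan & Menon, 2021; Kini et al., 2021; Wang et al., 2022). For ordinary mixup, Chidambaram et al. (2022) construct datasets on which it fails, and analyze its interpolating solution for binary linear models. Chidambaram & Ge (2024) show that it favors low-variance outputs, and Fisher et al. (2024) describe its last-layer geometry. These mixup results concern a fixed sampler.

In this paper we study all pair distributions at once, and show that **selective mixup can reach the Bayes optimum, but generically only by overfitting** (Table 1). Memorization is known to be necessary for statistical reasons in some problems (Feldman, 2020; Cheng et al., 2022). The mechanism here is different: the loss has the wrong population minimizer, and interpolation avoids it.

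*Table 1. Optimizing recall metrics with $K\ge3$ classes.*

| | Population minimizer | Interpolating linear head |
|---|---|---|
| Class resampling (known) | optimal | weights have no limiting effect |
| Selective mixup (this paper) | generically suboptimal for every sampler (Theorem 3.1) | consistent (Theorem 4.2) |

## 2. Problem Setup

Let $(X,Y)$ take values in $\mathcal X\times[K]$, with priors $\pi_k>0$ and posterior $\eta_k(x)=\mathbf P(Y=k\mid X=x)$. The distribution is *tie-free* if $\mathbf P(a^\top\eta(X)=0)=0$ for every $a\ne0$.

A classifier $h$, possibly randomized, has confusion matrix $C_{kl}[h]=\mathbf P(Y=k,h(X)=l)$, recalls $C_{kk}/\pi_k$ and coverages $\sum_kC_{kl}$. For a metric $\psi$, let $\psi^*=\sup_h\psi(C[h])$. We use two families of continuous metrics.

- A *monotone metric* does not decrease when off-diagonal entries decrease and row sums stay fixed. Macro-F1 is an example.
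- A *recall metric* is a nondecreasing function of the recalls that strictly increases when all of them do. Worst-case, H-mean, G-mean and mean recall are examples.

A model is a logit function $u:\mathcal X\to\mathbb R^K$, and predicts the first maximizing coordinate. Let $\sigma$ be the softmax and $\ell(v,i)=-\log\sigma_i(v)$. When $u$ is a linear head on features $g(x)$, mixing features is the same as mixing logits. For a distribution $P$ on $[K]\times[K]$, the SelMix loss is therefore

$$L_P(u)=\sum_{i,j}P_{ij}\,\mathbb E\big[\ell\big(\beta u(X)+(1-\beta)u(X'),\,i\big)\,\big|\,Y=i,\,Y'=j\big].\tag{1}$$

Here $(X',Y')$ is an independent copy of $(X,Y)$, and $\beta\sim\mathrm{Unif}[b,1]$ with $b=\beta_{\min}\in[0,1)$. The training loss $\hat L_P$ replaces each class-conditional distribution by its empirical version.

We call $u$ an *$\varepsilon$-minimizer* if $L_P(u)\le\inf L_P+\varepsilon$ for some $P$. The infimum is over all measurable functions, which corresponds to an unrestricted backbone.

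## 3. Selective Mixup Without Overfitting

Fix any $\Lambda>1$. Let $\mathcal S$ be the set of probability vectors with $\eta_k\le\Lambda\eta_l$ for all $k,l$. The probability laws on $\mathcal S$ form a compact metric space under weak convergence. A *generic* set of laws is one that contains a countable intersection of open dense sets. Such a set is dense.

**Theorem 3.1.** *Let $K\ge3$ and $b\in[0,1)$. There is a generic set $\mathcal G$ of tie-free laws on $\mathcal S$ such that the following hold whenever the law of $\eta(X)$ lies in $\mathcal G$.*

*(a) For every $P$ and every minimizer of $L_P$, either some class has zero recall, or another classifier has strictly larger recall on every class.*

*(b) Let $\psi$ be a recall metric whose optimal classifiers all have positive recalls. There is $\varepsilon>0$ such that every $\varepsilon$-minimizer, and every finite random mixture of $\varepsilon$-minimizers, has $\psi\le\psi^*-\varepsilon$. This applies to worst-case, H-mean, G-mean and mean recall.*

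The same $\varepsilon$ works for all $P$, including those with zero entries. Thus $P$ may be chosen with full knowledge of the distribution, and the components of a mixture may use different $P$.

The proof is in Appendix C. The optimal rule for a recall metric is $\arg\max_k w_k\eta_k$, whose boundaries are flat in $\eta$. The minimizer of (1) instead inverts a softmax averaged over the mixing partner, as in the mixed logit model (McFadden & Train, 2000). Its comparison of two classes then depends on the probability of a third, so the boundary bends. We show that perturbing the data bends it in infinitely many independent ways, and the $K^2$ entries of $P$ cannot undo them all.

## 4. Selective Mixup With Overfitting

### 4.1. From Costs to Pair Distributions

A *positive cost matrix* $V$ has $V_{kk}=0$ and $V_{kl}>0$ for $l\ne k$. It is a *class-weight matrix* if $V_{kl}=v_k$ for all $l\neq k$. Write $V_k$ for row $k$.

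We say that $P$ *realizes* $V$ if, for some $\kappa>0$, the following holds on every training set with distinct inputs and all classes present: the minimizers of $\hat L_P$ are exactly the functions with $u(x)=-\kappa V_y$ at each training pair $(x,y)$. Logits are compared up to adding a constant to all coordinates.

**Theorem 4.1.**

*(a) If $b=0$, every positive cost matrix is realized by some $P$ with positive entries.*

*(b) If $b\le1/3$, every class-weight matrix is realized by such a $P$.*

*(c) If $b>1/3$, some class-weight matrix with $K=2$ is realized by no $P$.*

In (a) and (b), $P$ comes from a linear system in $K(K-1)$ unknowns that does not involve the data (Appendix D.1).

### 4.2. Consistency

Suppose the training features are linearly independent. Let $\hat\eta(x)$ be the minimum-norm linear interpolant of the one-hot labels. If $P$ realizes $V$, gradient descent on $\hat L_P$ from the zero head converges to a head with classifier

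$$\hat h_V(x)=\arg\min_l\ \sum_kV_{kl}\,\hat\eta_k(x).\tag{2}$$

This is the cost-sensitive plug-in rule. Memorization collapses each class to a single logit vector. The averaging that recovers $\eta$ is then done by the interpolant, which is linear in the labels.

We need the following benign overfitting condition on the features, which may depend on the sample size $n$.

**(I)** The training features are almost surely linearly independent, and $\mathbb E_X\|\hat\eta(X)-\eta(X)\|_1\to0$ in probability.

One choice satisfies (I) for every distribution with an atomless marginal on $\mathbb R^d$, and hence for every tie-free one. Take the features of the kernel

$$\exp(-\|x-x'\|^2)+n^{4/5}\,\mathbb 1[x=x'].\tag{3}$$

Off the training points, $\hat\eta$ is Gaussian kernel ridge regression with parameter $\lambda_n=n^{-1/5}$. For bounded responses, this estimator is universally $L^2$-consistent when $\lambda_n\to0$ and $n\lambda_n^4\to\infty$ (Christmann & Steinwart, 2007). Kernel (3) is the zero-bandwidth case of the spiky-smooth kernels of Haas et al. (2023).

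Algorithm 1 (Appendix B) chooses $V$ on a validation set and trains with the corresponding $P$.

**Theorem 4.2.** *Assume a tie-free distribution and condition (I), and let the training and validation sizes tend to infinity. The single deterministic classifier returned by Algorithm 1 satisfies $\psi\to\psi^*$ in probability in each of these cases:*

*(a) $b=0$ and $\psi$ is any monotone metric;*

*(b) $b\le1/3$ and $\psi$ is any recall metric;*

*(c) $b=0$ and $\psi=\text{mean recall}-\frac{2K}{1-\alpha}\sum_k(\alpha/K-\mathrm{cov}_k)_+$, where $0<\alpha<1$.*

*In (c), $\psi^*$ is the optimal mean recall subject to $\mathrm{cov}_k\ge\alpha/K$ for all $k$, and the constraint violations tend to zero.*

### 4.3. Comparison

The two regimes can be compared on the same distribution, with the same loss.

**Corollary 4.3.** *Let $K\ge3$, $b\le1/3$ and $\mathcal X=\mathbb R^d$, and let the law of $\eta(X)$ lie in $\mathcal G$. Let $\psi$ be worst-case, H-mean, G-mean or mean recall. Then Algorithm 1 with kernel (3) is consistent. Moreover, there is $\varepsilon>0$ such that every consistent procedure returning $(P,u)$ with $\hat L_P(u)\le\inf L_P+o_p(1)$ has*

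$$L_P(u)-\hat L_P(u)\ge\varepsilon-o_p(1).$$

*Proof.* The first claim is Theorem 4.2(b). By Theorem 3.1(b), consistency forces $L_P(u)>\inf L_P+\varepsilon$ with probability tending to one. ∎

## 5. Conclusion and Discussion

The pair distribution of SelMix can encode any positive cost matrix, and so can optimize general NDM with plain cross-entropy and hard labels. For recall metrics on generic data, this requires a non-vanishing gap between training and population loss. In particular, consistency of selective mixup cannot be proved by the usual route of calibration and uniform convergence.

Several questions remain. The gap in Theorem 3.1 is not quantified. That theorem does not cover restricted models or early-stopped runs that are far from minimizing every $L_P$. Theorem 4.2 uses a zero-initialized head and our choice of $P$, and makes no claim about the softmax-of-gains rule of SelMix.

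## References

Arrow, K., Barankin, E., and Blackwell, D. Admissible points of convex sets. *Contributions to the Theory of Games II*, 1953.

Byrd, J. and Lipton, Z. What is the effect of importance weighting in deep learning? *ICML*, 2019.

Cheng, C., Duchi, J., and Kuditipudi, R. Memorize to generalize: On the necessity of interpolation in high dimensional linear regression. *COLT*, 2022.

Chidambaram, M. and Ge, R. For better or for worse? Learning minimum variance features with label augmentation. arXiv:2402.06855, 2024.

Chidambaram, M., Wang, X., Hu, Y., Wu, C., and Ge, R. Towards understanding the data dependency of mixup-style training. *ICLR*, 2022.

Christmann, A. and Steinwart, I. Consistency and robustness of kernel-based regression in convex risk minimization. *Bernoulli*, 2007.

Feldman, V. Does learning require memorization? A short tale about a long tail. *STOC*, 2020.

Fisher, Q., Meng, H., and Papyan, V. Pushing boundaries: Mixup's influence on neural collapse. *ICLR*, 2024.

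Haas, M., Holzmüller, D., von Luxburg, U., and Steinwart, I. Mind the spikes: Benign overfitting of kernels and neural networks in fixed dimension. *NeurIPS*, 2023.

Hawkins, D. and Simon, H. Note: Some conditions of macroeconomic stability. *Econometrica*, 1949.

Kini, G., Paraskevas, O., Oymak, S., and Thrampoulidis, C. Label-imbalanced and group-sensitive classification under overparameterization. *NeurIPS*, 2021.

McFadden, D. and Train, K. Mixed MNL models for discrete response. *Journal of Applied Econometrics*, 2000.

Narasimhan, H. and Menon, A. Training over-parameterized models with non-decomposable objectives. *NeurIPS*, 2021.

Narasimhan, H., Ramaswamy, H., Saha, A., and Agarwal, S. Consistent multiclass algorithms for complex performance measures. *ICML*, 2015.

Narasimhan, H., et al. Consistent multiclass algorithms for complex metrics and constraints. arXiv:2210.09695, 2022.

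Ramasubramanian, S., Rangwani, H., Takemori, S., Samanta, K., Umeda, Y., and Babu, R. V. SelMix: Selective mixup fine tuning for optimizing non-decomposable metrics. *ICML Differentiable Almost Everything Workshop*, 2023.

Ramasubramanian, S., et al. Selective mixup fine-tuning for optimizing non-decomposable objectives. *ICLR*, 2024.

Soudry, D., Hoffer, E., Nacson, M., Gunasekar, S., and Srebro, N. The implicit bias of gradient descent on separable data. *JMLR*, 2018.

Teney, D., Wang, J., and Abbasnejad, E. Selective mixup helps with distribution shifts, but not (only) because of mixup. *ICML*, 2024.

Wang, K., Chatterji, N., Haque, S., and Hashimoto, T. Is importance weighting incompatible with interpolating classifiers? *ICLR*, 2022.

Zhai, R., Dan, C., Kolter, Z., and Ravikumar, P. Understanding why generalized reweighting does not improve over ERM. *ICLR*, 2023.

# Appendix

## A. Notation

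| Symbol | Meaning |
|---|---|
| $\mathbb L$ | logit space $\mathbb R^K/\mathbb R\mathbf 1$, identified with the sum-zero vectors |
| $e_k$ | $k$-th unit vector, or its class in $\mathbb L$ |
| $\mathrm{LSE}$ | log-sum-exp, whose Hessian is positive definite on $\mathbb L$ |
| $\tau$ | $1/(K\Lambda)$, a lower bound for the coordinates of points of $\mathcal S$ |
| $\mu$ | law of $\eta(X)$ |
| $\mathcal Q_c$ | nonnegative $K\times K$ matrices with total sum 1 and row sums at least $c>0$ |
| $\mathcal C$ | the compact convex set of confusion matrices of randomized classifiers |

## B. Algorithm

**Algorithm 1.** Let $\mathcal V$ be the class-weight matrices if $\psi$ is a recall metric, and all positive cost matrices otherwise.

1. Choose $V\in\mathcal V$ to maximize $\psi$ at the validation confusion matrix of the rule (2).
2. Compute a distribution $P$ that realizes $V$ from equation (12).
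3. Run gradient descent on $\hat L_P$ from the zero head with a small constant step, and return the limit.

## C. Proof of Theorem 3.1

### C.1. The Population Minimizer

Put $Q_{ij}=P_{ij}/(Z\pi_i\pi_j)$, where $Z\ge1$ makes the entries sum to one. Then $L_P=ZL^Q$, where

$$L^Q(u)=\mathbb E\,m\big(\eta(X),u(X);\eta(X'),u(X')\big),\qquad m(\eta,v;\eta',v')=\sum_{i,j}Q_{ij}\eta_i\eta'_j\,\mathbb E\,\ell(\beta v+(1-\beta)v',i).$$

Excess loss in $L^Q$ is thus at most excess loss in $L_P$. For $Q\in\mathcal Q_c$ and $\eta,\eta'\in\mathcal S$,

$$c_1(\|v\|+\|v'\|)\le m(\eta,v;\eta',v')\le\log K+2(\|v\|+\|v'\|),\tag{4}$$

with $c_1>0$ depending only on $c,\tau,b,K$. For the lower bound, each label has weight at least $c\tau^2$, and $\sum_i\ell(w,i)\ge\max_k w_k-\min_k w_k$. The expected range of $\beta v+(1-\beta)v'$ is a norm on $\mathbb L^2$, because $\beta$ is not constant.

Let $\omega$ be a compactly supported probability measure on $\mathcal S\times\mathbb L$, describing the mixing partner. For $\eta\in(0,\infty)^K$ define

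$$f(\eta,v)=\int\big[m(\eta,v;\eta',v')+m(\eta',v';\eta,v)\big]\,d\omega(\eta',v').$$

Then $\nabla_vf=\Gamma(v)^\top\eta$, where $\Gamma(v)=\int\gamma(v;\eta',v')\,d\omega$ and row $k$ of $\gamma$ is

$$\gamma_k=(Q\eta')_k\,\mathbb E\big[\beta\big(\sigma(\beta v+(1-\beta)v')-e_k\big)\big]+\sum_i\eta'_iQ_{ik}\,\mathbb E\big[(1-\beta)\big(\sigma((1-\beta)v+\beta v')-e_i\big)\big].\tag{5}$$

The function $f(\eta,\cdot)$ is real-analytic and coercive, with positive definite Hessian. Its unique minimizer $T(\eta)$ is therefore real-analytic and homogeneous of degree zero. It is characterized by

$$\Gamma(T(\eta))^\top\eta=0.\tag{6}$$

Call $\omega$ an *equilibrium* for $(Q,\mu)$ if its first marginal is $\mu$ and it is concentrated on the graph of its own map $T$.

**Lemma C.1.** *For each $Q\in\mathcal Q_c$ and each $\mu$ there is a unique equilibrium. Its map $T_{Q,\mu}(\eta)$ is jointly continuous in $(Q,\mu,\eta)$ for $\eta\in\mathcal S$, and $u^*=T_{Q,\mu}\circ\eta$ minimizes $L^Q$. If $Q_n\to Q$ in $\mathcal Q_c$ and $L^{Q_n}(u_n)-\inf L^{Q_n}\to0$, then $u_n\to u^*$ in probability.*

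*Proof.* First let $\mu$ have finite support. By (4), $L^Q$ has a minimizer among functions of $\eta$, and comparison with $u=0$ gives $\int\|u\|\,d\mu\le(\log K)/c_1$. Its first-order conditions are (6), so it defines an equilibrium. From $f(\eta,T(\eta))\le f(\eta,0)$ and (4) we get $\|T\|\le R$ on $\mathcal S$, with $R$ independent of $Q$ and $\mu$.

If $Q_n\to Q$ and $\omega_n\to\omega$ weakly on $\mathcal S\times\{\|v\|\le R\}$, then $\Gamma_n\to\Gamma$ locally uniformly. The equilibrium condition $\int\|\Gamma(v)^\top\eta\|\,d\omega=0$ and the bound on $T$ pass to the limit. This gives existence for every $\mu$.

Now take any equilibrium, and any $u$ of finite loss. By (4), $u$ is integrable. Write $u_\beta=\beta u(X)+(1-\beta)u(X')$, and let $D$ be the Bregman divergence of LSE. The linear term in the expansion about $u^*$ vanishes by (6), so

$$L^Q(u)-L^Q(u^*)=\mathbb E\big[\eta(X)^\top Q\eta(X')\,D(u_\beta,u^*_\beta)\big]\ge c_2\,\mathbb E\min\{\|u_\beta-u_\beta^*\|,1\}^2.$$

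Here $c_2>0$ depends only on $\tau$, $K$ and a bound for $u^*$. With $\delta=u-u^*$ we have

$$(1-\beta')\delta_\beta-(1-\beta)\delta_{\beta'}=(\beta-\beta')\,\delta(X).$$

Hence $\{\beta:\|\delta_\beta\|\le a\}$ has length at most $2a/\|\delta(X)\|$. Small excess loss therefore forces $\delta$ to be small in probability, uniformly over $\mathcal Q_c$. This proves minimality and uniqueness. Compactness and uniqueness give continuity, and the last claim follows. ∎

### C.2. Flat Boundaries

Let $y$ be in the relative interior of $\mathcal S$. Call $(Q,y)$ *flat for $\mu$* if, for all $k,l$ and $\eta\in\mathcal S$,

$$\eta_k/y_k=\eta_l/y_l\quad\Longrightarrow\quad T_k(\eta)=T_l(\eta).$$

Put $v_0=e_1-e_2$ and $\Gamma_t=\Gamma(te_K)$, and define

$$d(t)=\det\begin{pmatrix}y^\top\Gamma_tv_0&y^\top\Gamma_te_K\\ e_K^\top\Gamma_tv_0&e_K^\top\Gamma_te_K\end{pmatrix}.$$

**Lemma C.2.** *If $(Q,y)$ is flat, then $T(y)=0$ and $DT(y)\zeta=a\,(\zeta_k/y_k)_k$ for some $a\ne0$. Moreover $(\Gamma_0)_{KK}\ne0$, and $d(t)=0$ for all real $t$.*

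*Proof.* Flatness gives $T(y)=0$. By homogeneity, $DT(y)\operatorname{diag}(y)$ is a linear map of $\mathbb L$. It preserves each hyperplane $\{v_k=v_l\}$, and hence each line $\mathbb Re_k$. Since $\sum_ke_k=0$ is the only relation among the $e_k$, the map is a scalar $a$.

Differentiating (6) gives

$$H\,DT(y)+\Gamma_0^\top=0,\tag{7}$$

where $H$ is the Hessian of $f(y,\cdot)$ at $0$. If $a=0$, then $\Gamma_0=0$, and so $T\equiv0$. All partner logits are then zero. With $\pi=\int\eta\,d\mu$, formula (5) gives

$$\sum_k\pi_k(\Gamma_0)_{kk}=\pi^\top Q\pi\,\Big(\frac1K-\mathbb E\beta\Big)-\mathbb E[1-\beta]\sum_k\pi_k^2Q_{kk}<0,$$

because $\mathbb E\beta\ge1/2>1/K$. This contradicts $\Gamma_0=0$. So $a\ne0$, and (7) gives $(\Gamma_0)_{KK}=-aH_{KK}/y_K\ne0$.

For small $\theta$, flatness makes the first $K-1$ coordinates of $T(y+\theta e_K)$ equal. Thus $T(y+\theta e_K)=t(\theta)e_K$ with $t'(0)\ne0$. By (6), $(1,\theta)$ is a left null vector of the matrix defining $d(t(\theta))$. So $d$ vanishes near $0$, and everywhere by analyticity. ∎

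For flat $(Q,y)$ and $t$ in a small interval $I$ around $0$, define

$$n(t)=y-\frac{y^\top\Gamma_te_K}{(\Gamma_t)_{KK}}\,e_K,\qquad \xi(t)=-\frac{e_K^\top\Gamma_tv_0}{(\Gamma_t)_{KK}},\qquad v(t)=v_0+\xi(t)e_K.$$

The last proof shows that $T(n(t))=te_K$. Since $d(t)=0$, a first-order change $\dot\Gamma_t$ changes the determinant by

$$\dot d(t)=(\Gamma_t)_{KK}\;n(t)^\top\dot\Gamma_t\,v(t).\tag{8}$$

The next lemma is the main step. It describes the change caused by a new partner with posterior $\eta'$.

**Lemma C.3.** *If $(Q,y)$ is flat, the functions*

$$F_{\eta'}(t)=n(t)^\top\gamma\big(te_K;\eta',T(\eta')\big)\,v(t),\qquad\eta'\in\mathcal S,$$

*span an infinite-dimensional space on $I$.*

*Proof.* Suppose the span is finite-dimensional. By homogeneity, $\eta'$ may range over a neighborhood of $y$ in $\mathbb R^K$. The terms $-e_k$ and $-e_i$ in (5) contribute expressions linear in $\eta'$, so we may discard them. Write

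$$\rho(s)=\sigma_K(se_K)=\frac{e^s}{K-1+e^s},\qquad s_\lambda=\lambda z+(1-\lambda)t,$$

$$A(t,z)=n(t)^\top Qn(z),\qquad B(t,z)=A(z,t).$$

After shrinking $I$, both $A$ and $B$ are positive on $I\times I$.

*Step 1: reduction to a scalar kernel.* We claim that for $q(\lambda)=1-\lambda$ or $q(\lambda)=\lambda(1-\lambda)$, the kernel

$$\Phi(t,z)=A\int_0^{1-b}q(\lambda)\rho(s_\lambda)\,d\lambda+B\int_b^1q(\lambda)\rho(s_\lambda)\,d\lambda$$

has finite rank, meaning that it is a finite sum of products $\varphi(t)\chi(z)$.

If $\xi\not\equiv0$, take $\eta'=n(z)$, so that $T(\eta')=ze_K$. Let $\lambda$ be the weight on the partner in each term of (5). Since $v(t)^\top\sigma(se_K)=\xi(t)\rho(s)$, we obtain $\xi(t)\Phi/(1-b)$ with $q=1-\lambda$. The claim follows because $\xi$ is analytic and nonzero.

If $\xi\equiv0$, use that $T$ is a submersion at $y$. Choose a smooth family $\eta'(z,\epsilon)$ with $\eta'(z,0)=n(z)$ and $T(\eta')=ze_K+\epsilon v_0$. Differentiating at $\epsilon=0$ preserves membership in a finite-dimensional space. We have $v_0^\top\sigma(se_K)=0$ and

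$$\partial_\epsilon\big|_{0}\;v_0^\top\sigma(se_K+\lambda\epsilon v_0)=\frac{2\lambda\,(1-\rho(s))}{K-1}.$$

Since $A$ and $B$ have finite rank, the claim follows with $q=\lambda(1-\lambda)$.

Let $\rho_k$ be successive antiderivatives of $\rho$, and let $p=\deg q+1$. Integration by parts gives

$$\Phi=A\,(G_{1-b}-G_0)+B\,(G_1-G_b),\qquad G_\lambda=\sum_{k=1}^p(-1)^{k-1}\frac{q^{(k-1)}(\lambda)\,\rho_k(s_\lambda)}{(z-t)^k}.\tag{9}$$

*Step 2: the case $b=0$, or $b=1/2$ with $A\equiv B$.* Here $\Phi=J\,(G_1-G_0)$, where $J$ is $A+B$ or $A$ respectively. Hence

$$(z-t)^p\,\Phi=J\,\big[c_3\,(\rho_p(z)-\rho_p(t))+(z-t)N\big],\tag{10}$$

with $c_3\ne0$ and $N$ of finite rank.

Let $\mathbb F$ be the field of quotients of real-analytic functions on $I$, and $\Bbbk\subset\mathbb F$ the field of rational functions. Analytic kernels of finite rank embed in $\mathbb F\otimes_{\mathbb R}\mathbb F$, so (10) holds in that ring. Pass to $\mathbb F\otimes_\Bbbk\mathbb F$, where $z-t$ becomes zero:

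$$J\cdot(1\otimes\rho_p-\rho_p\otimes1)=0.$$

The function $\rho_p$ is transcendental over $\Bbbk$, since its $p$-th derivative $\rho$ is. Thus $\Bbbk(\rho_p)\otimes_\Bbbk\Bbbk(\rho_p)$ is a localization of a polynomial ring in two variables. It is an integral domain in which $1\otimes\rho_p-\rho_p\otimes1\ne0$, and $\mathbb F\otimes_\Bbbk\mathbb F$ is a free module over it. Therefore $J=0$ in $\mathbb F\otimes_\Bbbk\mathbb F$. Applying the map $\varphi\otimes\chi\mapsto\varphi\chi$ gives $J(t,t)=0$, which contradicts positivity.

*Step 3: the remaining cases.* Now $0<b<1$. The coefficient of $-G_b$ in (9) is $J=B$ if $b\ne1/2$, and $J=B-A$ otherwise. In both cases $J\not\equiv0$.

Replace $n(t)$ by $(\Gamma_t)_{KK}\,n(t)$. This preserves finite rank and makes $A$, $B$ and $\Phi$ analytic on all of $\mathbb R^2$. There are then finitely many $t_r\in I$ with

$$\Phi(t,z)=\sum_r\varphi_r(t)\,\Phi(t_r,z)\qquad\text{for all real }t,z.\tag{11}$$

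Indeed, on $I\times I$ each $\varphi_r$ can be taken to be a linear combination of sections $\Phi(\cdot,z_s)$, and the identity extends analytically.

For $\lambda\in[0,1]$ and real $w$ in a bounded set, a pole of $z\mapsto\sigma(\lambda ze_K+w)$ requires $\lambda|\operatorname{Im}z|\ge\pi$ and $\lambda|\operatorname{Re}z|\le C_0$, for some constant $C_0$. (In this step $\pi$ is the number.) So $n(z)$ and all $\Phi(t_r,z)$ are holomorphic on a fixed sector $\Omega=\{\operatorname{Re}z>C_0|\operatorname{Im}z|\}$.

Let $s_*=\log(K-1)+i\pi$, which is a simple pole of $\rho$. Put

$$z_*=\frac{s_*-(1-b)t}{b},\qquad \Pi=\{\operatorname{Re}z>\operatorname{Re}z_*,\ 0\le\operatorname{Im}z\le\pi/b\}.$$

Choose $t$ with $J(t,\cdot)\not\equiv0$, and so negative that $\overline\Pi\subset\Omega$.

Each $\rho_k$ is holomorphic off the two rays $\{\log(K-1)+iw:|w|\ge\pi\}$. For $z\in\overline\Pi$, we have $\operatorname{Re}s_\lambda>\log(K-1)$ when $\lambda>b$, and $0\le\operatorname{Im}s_\lambda<\pi$ when $\lambda<b$. Thus every $G_\lambda$ with $\lambda\ne b$ is holomorphic near $\overline\Pi$, and $G_b$ is holomorphic near $\Pi$.

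Identities (9) and (11) therefore extend from the real axis to $\Pi$. Solving them for $G_b$ shows that, on $\Pi$ near $z_*$, it agrees with a function meromorphic at $z_*$. But $q(b)\ne0$, the function $\rho_1$ has a logarithmic singularity at $s_*$, and $\rho_2,\rho_3$ stay bounded there. So $|G_b(t,z_*+r)|\asymp\log(1/r)$ as $r\downarrow0$. No meromorphic function grows at this rate. ∎

### C.3. Flatness Is Not Generic

Let $\mathcal S_c$ be the set of points of $\mathcal S$ at distance at least $c$ from its relative boundary. Let $\mathcal Z_c$ be the set of laws $\mu$ for which some $(Q,y)\in\mathcal Q_c\times\mathcal S_c$ is flat.

**Lemma C.4.** *The set $\mathcal Z_c$ is closed and has empty interior.*

*Proof.* Closedness follows from Lemma C.1 and compactness. Finitely supported laws are dense, so it suffices to approximate a finitely supported $\mu_0\in\mathcal Z_c$ by laws outside $\mathcal Z_c$. Let $\Theta\subset\mathcal Q_c\times\mathcal S_c$ be the compact set of flat pairs for $\mu_0$.

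Consider $\mu_w=\mu_0+\sum_{a=1}^Mw_a\delta_{\eta^a}$, with atoms $\eta^a$ to be chosen. Normalizing this measure only rescales $\Gamma$, so we omit the normalization.

The equilibrium equations (6) form a finite system for the logits at the old and new atoms. At $w=0$ its Jacobian is block triangular. Its diagonal blocks are the Hessian of $L^Q$ for $\mu_0$, with rows rescaled by the masses, and the Hessians of $f(\eta^a,\cdot)$. All are invertible. By the implicit function theorem, the logits and $d(t)$ extend to smooth functions of $(w,Q,y)$ in a full neighborhood of each point of $\{0\}\times\Theta$. For $w\ge0$ and $Q\in\mathcal Q_c$, this solution is the equilibrium, by uniqueness.

Fix $(Q,y)\in\Theta$. By (8), at $w=0$,

$$\partial_{w_a}d(t)=(\Gamma_t)_{KK}\,F_{\eta^a}(t)+R_a(t).$$

The term $R_a$ comes from the movement of the old logits. It lies in the span of the partial derivatives of $d$ with respect to those logits. This space is finite-dimensional and does not depend on $\eta^a$.

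Put $N=K^2+K+1$. By Lemma C.3 we can choose $N$ atoms whose functions $\partial_{w_a}d$ are linearly independent. We can then choose $t_1,\dots,t_N$ so that the matrix $(\partial_{w_a}d(t_r))$ has rank $N$. This rank condition persists at nearby points of $\Theta$. By compactness, one finite set of $M$ atoms works at every point of $\Theta$, with the $t_r$ depending on the point.

Near each point of $\{0\}\times\Theta$, the equations $d(t_1)=\dots=d(t_N)=0$ thus define a manifold of dimension $M+K^2+K-N=M-1$. Its projection to the $w$ coordinates is Lebesgue null.

Finitely many of these neighborhoods cover $\{0\}\times\Theta$. By compactness and closedness of flatness, they contain all flat triples $(w,Q,y)$ with $w$ small and $(Q,y)\in\mathcal Q_c\times\mathcal S_c$. By Lemma C.2 these triples lie on the manifolds. Hence $\mu_w\notin\mathcal Z_c$ for almost every small $w\ge0$. ∎

### C.4. Completing the Proof

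Let $\mathcal G$ consist of the tie-free laws with support $\mathcal S$ that lie in no $\mathcal Z_{1/n}$. Full support is a countable intersection of open conditions. So is tie-freeness, because the laws giving mass at least $1/n$ to some hyperplane form a closed set. Both properties hold for laws with a positive density, and these are dense. By Lemma C.4, $\mathcal G$ is generic.

**Claim.** *Let $\mu\in\mathcal G$, and let $h_n$ be finite mixtures of $\varepsilon_n$-minimizers with $\varepsilon_n\to0$. If their recall vectors converge to a positive vector $r$, then some classifier has recall greater than $r_k$ for every $k$.*

Suppose not. The attainable recall vectors form a compact convex set containing $r$. Separating it from $r+(0,\infty)^K$ gives a nonzero $w\ge0$ such that $r$ maximizes $\sum_kw_k\pi_kr_k$.

From each mixture choose a component $u_n$ whose weighted recall is at least the average, and let $Q_n$ be its matrix. By tie-freeness, $h_w=\arg\max_kw_k\eta_k$ is almost surely unique. The predictions of $u_n$ therefore converge to $h_w$ in probability, and $h_w$ has recall vector $r$.

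Since $r$ is positive, each class is the strict maximizer of $w_k\eta_k$ somewhere in $\mathcal S$. This gives $w_k>0$ and $w_l<\Lambda w_k$ for all $k,l$. So the probability vector $y\propto(1/w_k)_k$ is interior to $\mathcal S$.

Next we bound the row sums of $Q_n$ from below. We have $\mathrm{LSE}(v)-\mathrm{LSE}(v-e_k)\ge\sigma_k(v)/2$. If two inputs are both predicted as $k$, every mixture of their logits has $\sigma_k\ge1/K$. Therefore

$$\varepsilon_n\ge L^{Q_n}(u_n)-L^{Q_n}(u_n-e_k)\ge\frac{\tau^2}{2K}\,\mathbf P(u_n\text{ predicts }k)^2-\sum_j(Q_n)_{kj}.$$

So along a subsequence, $Q_n\to Q$ within some $\mathcal Q_c$.

By Lemma C.1, $u_n\to T\circ\eta$ in probability, where $T=T_{Q,\mu}$. Hence $h_w$ almost surely selects a maximal coordinate of $T$. By continuity and full support, $T_k$ is maximal on the closure of the region where $w_k\eta_k$ is strictly maximal.

Near $y$, the regions of any two classes $k,l$ share a relatively open piece of the hyperplane $\eta_k/y_k=\eta_l/y_l$. On that piece $T_k=T_l$, and analyticity extends the equality to the whole hyperplane section of $\mathcal S$. So $(Q,y)$ is flat, contradicting $\mu\in\mathcal G$. This proves the claim.

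Part (a) is the claim for a constant sequence. If (b) failed, we would obtain a sequence as in the claim whose recalls converge to an optimal, hence positive, vector. A classifier with all recalls larger would then exceed $\psi^*$.

It remains to check positivity for the four named metrics. Worst-case, H-mean and G-mean recall vanish when one recall does, whereas uniform guessing scores $1/K$. The optimal rule for mean recall is $\arg\max_k\eta_k/\pi_k$. It predicts every class, because $\mu$ has full support and its mean $\pi$ is interior to $\mathcal S$. ∎

## D. Proofs for Section 4

### D.1. Proof of Theorem 4.1

For $M=(m_1,\dots,m_K)\in\mathbb L^K$, let

$$\mathcal F_P(M)=\sum_{i,j}P_{ij}\,\mathbb E\,\ell(\beta m_i+(1-\beta)m_j,i).$$

If $m_k$ is the mean training logit of class $k$, Jensen's inequality gives $\hat L_P(u)\ge\mathcal F_P(M)$. When all $P_{kk}>0$, equality holds exactly when $u$ is constant on each class, and $\mathcal F_P$ is strictly convex. For (a) and (b) it thus suffices to find a positive $P$ that makes $m_k=-\kappa V_k$ stationary.

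Write $\sigma^{ij}=\sigma(\beta m_i+(1-\beta)m_j)$ and $\bar\beta=\mathbb E[1-\beta]$. The gradient with respect to $m_k$ has coordinates summing to zero, so stationarity is equivalent to

$$\bar\beta P_{lk}=\sum_jP_{kj}\,\mathbb E[\beta\sigma_l^{kj}]+\sum_iP_{ik}\,\mathbb E[(1-\beta)\sigma_l^{ik}]\qquad(l\ne k).\tag{12}$$

Set $P_{kk}=1$ and normalize at the end. For the vector $x$ of off-diagonal entries, (12) reads $x=\mathsf Ax+s$, with $\mathsf A\ge0$ and $s>0$ entrywise. This is a Leontief system (Hawkins & Simon, 1949). It has the positive solution $\sum_{r\ge0}\mathsf A^rs$ if $\mathsf A$ is a contraction in some weighted $\ell_1$ norm.

Give the index $(l,k)$ a weight $a_{kl}>0$, and put $a_{kk}=0$. The contraction condition is

$$\mathbb E\sum_l\sigma^{ij}_l\,\big(\beta a_{il}+(1-\beta)a_{jl}\big)<\bar\beta\,a_{ji}\qquad(i\ne j).\tag{13}$$

*Part (a).* Take $a=V$. For any vector $c$ we have $\sum_l\sigma_l(-\kappa c)\,c_l\le\min_lc_l+(\log K)/\kappa$. Using $l=i$ and $l=j$ in the minimum, the left side of (13) is at most

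$$\mathbb E\min\{(1-\beta)V_{ji},\,\beta V_{ij}\}+\frac{\log K}\kappa=\frac{V_{ij}V_{ji}}{2(V_{ij}+V_{ji})}+\frac{\log K}{\kappa}.$$

This is less than $V_{ji}/2$ for all pairs once

$$\kappa>2\log K\,\max_{i\ne j}\frac{V_{ij}+V_{ji}}{V_{ji}^2}.$$

*Part (b).* Now $m_k=\kappa v_ke_k$ in $\mathbb L$. Let $\theta_{ij}=v_j/(v_i+v_j)$, and reweight the law of $\beta$ by $\sigma_j^{ij}$. As $\kappa\to\infty$, this law tends to the uniform law on $[b,\theta_{ij}]$ if $\theta_{ij}>b$. Otherwise it concentrates at $b$, because $\kappa^{-1}\log\sigma^{ij}_j$ converges uniformly to a strictly decreasing function. Its mean therefore tends to

$$\beta_{ij}=\max\{b,\,(b+\theta_{ij})/2\}.$$

For $l\notin\{i,j\}$ we have $\sigma_l^{ij}/\sigma_j^{ij}=e^{-\kappa(1-\beta)v_j}$. The limiting law has no mass at $1$, so $\mathbb E\sigma^{ij}_l/\mathbb E\sigma^{ij}_j\to0$.

Move the right side of (13) inside the sum, which cancels the term $l=i$, and divide by $\mathbb E\sigma_j^{ij}$. We see that (13) holds for large $\kappa$ provided

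$$\beta_{ij}a_{ij}<(1-\beta_{ij})a_{ji}.$$

With $a_{ij}=\sqrt{(1-\beta_{ij})/\beta_{ij}}$, this is equivalent to $\beta_{ij}+\beta_{ji}<1$. If both $\theta_{ij}$ and $\theta_{ji}$ are at least $b$, the sum is $b+1/2<1$. If $\theta_{ij}<b$, it is $(3b+\theta_{ji})/2<1$, since $b\le1/3$.

*Part (c).* Let $K=2$ and $\Delta=1-b$. Choose the class weights so that $\theta=v_2/(v_1+v_2)<\min\{3b-1,\Delta\}$. For any $\kappa>0$, put $r=\kappa(v_1+v_2)$, and let $\varsigma$ be the logistic function. Let $\beta_1$ and $\beta_2$ be the means of $\beta$ under the weights

$$s_1=\varsigma(r(\theta-\beta)),\qquad s_2=\varsigma(r(1-\theta-\beta)).$$

If $P$ realizes $V$, then (12) holds, and so

$$P_{12}\,\mathbb E[\beta s_1]\le P_{21}\,\mathbb E[(1-\beta)s_2],\qquad P_{21}\,\mathbb E[\beta s_2]\le P_{12}\,\mathbb E[(1-\beta)s_1].$$

If either off-diagonal entry vanished, (12) would force $P=0$. Multiplying the two inequalities thus gives $\beta_1+\beta_2\le1$. We show that this is false.

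Put $x=r\Delta$. Since $s_1e^{r\beta}$ increases in $\beta$, the mean $\beta_1$ is at least the mean under the weight $e^{-r\beta}$:

$$\beta_1\ge b+\Delta\Big(\frac1x-\frac1{e^x-1}\Big)\ge b+\frac{\Delta}{2+x}.$$

Restricting $\beta$ to $[b,1-\theta]$ can only lower $\beta_2$. On this interval put $w=1-\theta-\beta\in[0,W]$, where $W=\Delta-\theta$. The weight $\varsigma(rw)$ is at least $1/2$. So the mean of $w$ exceeds $W/2$ by

$$\frac{\int_0^W(W/2-w)\,\varsigma(-rw)\,dw}{\int_0^W\varsigma(rw)\,dw}\le\min\Big\{\frac W8,\frac{\log2}r\Big\}\le\frac{\Delta}{2+x}.$$

The last step uses the first bound for $x\le6$ and the second for $x\ge6$. Adding the estimates gives $\beta_1+\beta_2\ge(1+3b-\theta)/2>1$. ∎

### D.2. Proof of Theorem 4.2

*The trained classifier.* Gradient descent from zero stays in the space of heads that are spanned by the training features and have sum-zero logits. By linear independence, such a head is determined by its training logits, which can be arbitrary elements of $\mathbb L$. On this space the loss is convex, has a Lipschitz gradient, and has a unique minimizer by Theorem 4.1. Gradient descent with a small step converges to it. By linearity its logits are $-\kappa\sum_k\hat\eta_k(x)V_k$, which gives (2).

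*Positive costs suffice.* Let $h_V$ be the rule (2) with $\eta$ in place of $\hat\eta$. The columns of $V$ are distinct, so by tie-freeness $C[h_V]$ is the unique minimizer of $\langle V,C\rangle$ over $\mathcal C$. We show that

$$\sup_{V\in\mathcal V}\psi(C[h_V])=\psi^*.\tag{14}$$

For (a) we use an argument in the style of Arrow et al. (1953). Let $C^*$ be optimal, and let $C^N$ minimize

$$\sum_{k\ne l}\exp\big(N(C_{kl}-C^*_{kl})\big)$$

over $\mathcal C$. The gradient at $C^N$ is a positive cost matrix $V$, so $C^N=C[h_V]$ by first-order optimality. Comparison with $C^*$ gives $C^N_{kl}\le C^*_{kl}+2(\log K)/N$ for $k\ne l$. Every limit point of $C^N$ is therefore optimal by monotonicity, which proves (14). For recall metrics, apply the same argument to $\sum_k\exp(N(C^*_{kk}-C_{kk}))$. It produces class-weight matrices, and covers (b).

For (c), uniform guessing is strictly feasible. The constrained problem thus has optimal multipliers $\lambda\ge0$, and evaluating the Lagrangian at uniform guessing gives $\sum_k\lambda_k\le K/(1-\alpha)$. If $\mathrm{OPT}$ is its value, every $C\in\mathcal C$ satisfies

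$$\psi(C)\le\mathrm{OPT}-\frac K{1-\alpha}\sum_k(\alpha/K-\mathrm{cov}_k)_+.$$

So $\psi^*=\mathrm{OPT}$, and convergence to $\psi^*$ forces the violations to vanish.

A constrained optimum maximizes the score $\eta_k/(K\pi_k)+\lambda_k$. Equivalently, it minimizes cost for $V_{kl}=1/(K\pi_k)+\lambda_k-\lambda_l$, $l\ne k$. If some $V_{kl}\le0$, class $l$ beats class $k$ whenever $\eta_k<1$, which holds almost surely. Class $k$ would then have zero coverage. So $V$ is positive, and (14) holds.

*Estimation.* Fix $V\in\mathcal V$. By (I) and tie-freeness, $C[\hat h_V]\to C[h_V]$ in probability.

Given the training set, each event $\{\hat h_V=l\}$ is the preimage under $\hat\eta$ of an intersection of $K-1$ half-spaces in $\mathbb R^K$. These events form a class whose VC dimension is bounded in terms of $K$. The validation confusion matrices therefore converge to the true ones uniformly in $V$.

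Since $\psi$ is uniformly continuous near $\mathcal C$, the selected classifier has value at least $\psi(C[h_V])-o_p(1)$ for each fixed $V$. Equation (14) completes the proof. ∎
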